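# Robust PCA with compressed data: missing entries reveal the full low-rank component

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressed robust PCA, an $n\times d$ low-rank + sparse matrix $L+S$ is observed through one compression matrix $C\in\mathbb R^{d\times m}$. Existing guarantees for the low-rank part concern only $LC$, since $L$ is not determined by this product. We show that all of $L$ can be recovered when some entries are missing before compression, even if the analyst does not know which ones. The information is carried by the second and third cumulants of the missing-data noise.

Suppose $L$ has bounded entries and rank $r$, with $n\le d$, and each row contains up to $s$ adversarial outliers. Under additive Gaussian noise and any fixed observation rate $\rho\in(0,1)\setminus\{1/2\}$, the compression dimension needed for consistent recovery is
$$m^\star=d\,(r/n)^{1/3}+\sqrt{sd},$$
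up to logarithmic factors. A polynomial-time method with Gaussian $C$ attains this threshold, and no compression matrix or estimator can improve it. When outliers are few, we also determine the minimax mean squared error up to logarithmic factors. It is $(d/m)(r/n)^{1/3}$ for signed data and $(d/m)(r/n)^{1/2}$ for nonnegative data.

## 1 Introduction

Robust principal component analysis decomposes a data matrix $D\in\mathbb R^{n\times d}$ into a low-rank trend $L$ and sparse outliers $S$ [1, 6]. Ha and Barber [9] studied the case where only $Y=DC$ is available, with $C\in\mathbb R^{d\times m}$ and $m\ll d$. This setting arises when sensors compress their readings before transmission, or when records are mixed before release.

Their work starts from an obstruction: adding vectors in the kernel of $C^\top$ to the rows of $L$ does not change $LC$. They therefore estimate $S$ and $LC$. They also allow missing entries, which are replaced by zeros before compression, and treat the resulting error as noise.

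The obstruction is real when the law of the noise does not depend on $L$. But the error caused by dropping an entry is proportional to that entry. We ask how much of $L$ this dependence preserves, and obtain three answers.

- **The whole matrix is recoverable.** For $n=d$ and bounded rank and sparsity, about $d^{2/3}$ measurements per row suffice. For nonnegative data, about $d^{1/2}$ suffice. The method uses neither the pattern of missing entries nor any incoherence or condition number assumption.
- **These exponents are optimal** over all compression matrices and estimators. When half of the entries are missing, or none are, signed data cannot be recovered even at logarithmic compression ratios.
- **Outliers cost more than in compressed sensing.** Estimating $S$ requires only $m\gtrsim s\log d$ [9]. Recovering a signed $L$ under adversarial outliers requires $m$ of order $\sqrt{sd}$, up to logarithms.

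Mardani et al. [12] give exact recovery conditions for a low-rank plus compressed sparse matrix, but their low-rank component also lives in the compressed space. Other methods recover all of $L$ by changing the measurements. They use either measurements that mix all rows [19, 23], or a different known compression matrix for each row [3, 17]. Here one matrix serves all rows.

The idea that higher moments can resolve an underdetermined linear system goes back at least to Vardi's network tomography [21]. Third-order versions appear in [11, 22]. Those works concern repeated samples from a fixed distribution, without outliers. For variance-based support recovery with independent sensing matrices, Ramesh et al. [14] proved a quadratic tradeoff between samples and measurements, which parallels our exponent for nonnegative data. That the first informative moment sets the sample complexity is also familiar from multi-reference alignment [4].

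In our problem every row may have a different distribution, and an adversary can alter every row. Both the mean and the outliers must be removed using the same compressed data. To our knowledge, no earlier result recovers $L$ in this setting or determines the required compression dimension.

**Notation** We write $M_{i*}$ for the $i$th row of $M$, viewed as a column vector, and $M_I$ for the rows indexed by $I$. The norms $\|M\|$ and $\|M\|_{\mathsf F}$ are spectral and Frobenius, while $\|M\|_1$ and $\|M\|_\infty$ are entrywise. Scalar functions act entrywise, and $\circ$ is the entrywise product. We write $[x]_t$ for the projection of $x$ onto $[-t,t]$, and $[x]_{\mathcal I}$ for its projection onto an interval $\mathcal I$. Throughout, $1\le r\le n\le d$, $d\ge3$, $m,s\le d$, and
$$\tau=d/m,\qquad \ell=\log d.$$
The notation $x\lesssim y$ means $x\le cy$, and $x\lessapprox y$ means $x\le c\,\ell^{c}y$. Constants may depend on the fixed model parameters $b,q,\rho,\sigma$ introduced below, but not on $n,d,m,r,s$.

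## 2 Problem and method

We observe $C$ and
$$Y=(L+S+N)\,C. \tag{1}$$
The fixed matrix $L$ has rank at most $r$. Its entries lie in a known closed interval $\mathcal I$, with $0\in\mathcal I\subseteq[-1,1]$. This is the spikiness condition of [1, 9], rescaled. The noise $N$ has independent, mean-zero, $b^2$-subgaussian entries and is independent of $C$. The matrix $S$ has at most $s$ nonzero entries per row. Their positions and values are arbitrary and may depend on $(L,N,C)$.

### 2.1 Sources of signal-dependent noise

**Definition 1.** The noise is *$(k,q)$-informative*, for $k\in\{2,3\}$ and $q\ge2$, if $\mathbb E N_{ij}^k=\varphi(L_{ij})$ for a known $b$-Lipschitz function $\varphi$ on $\mathcal I$ satisfying
$$(\varphi(x)-\varphi(y))(x-y)\ge b^{-1}|x-y|^q\qquad(x,y\in\mathcal I). \tag{2}$$
We also allow $-\varphi$ to satisfy (2). In that case, negate both $\varphi$ and the statistic $T$ in program (5) below.

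**Missing data** As in [9], each entry is observed independently with probability $\rho$. Observed entries are divided by $\rho$, and missing entries are set to zero. Allowing additive noise as well gives
$$N_{ij}=L_{ij}\xi_{ij}+\sigma g_{ij},\qquad \xi_{ij}=\omega_{ij}/\rho-1, \tag{3}$$
where the $\omega_{ij}\sim\mathrm{Bernoulli}(\rho)$ and $g_{ij}\sim N(0,1)$ are independent and unobserved. Then
$$\mathbb EN_{ij}^2=\sigma^2+\frac{1-\rho}{\rho}L_{ij}^2,\qquad \mathbb EN_{ij}^3=\frac{(1-\rho)(1-2\rho)}{\rho^2}L_{ij}^3.$$
Since $(x^3-y^3)(x-y)\ge(x-y)^4/4$, this noise is $(3,4)$-informative on $[-1,1]$ when $\rho\notin\{1/2,1\}$. Since $(x^2-y^2)(x-y)\ge|x-y|^3$ for $x,y\ge0$, it is $(2,3)$-informative on $[0,1]$ when $\rho<1$.

**Binary data** If $L_{ij}+N_{ij}\sim\mathrm{Bernoulli}(L_{ij})$, the noise is $(2,2)$-informative on $[0,1/3]$, with $\varphi(x)=x(1-x)$.

### 2.2 Models for the compression matrix

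For upper bounds, the rows $c_1,\dots,c_d$ of $C$ are independent $N(0,\mathbf I_m/m)$ vectors. The orthogonal model of [9] reduces to this one. By the polar decomposition, it suffices to multiply $Y$ and $C$ on the right by the suitably scaled square root of an independent Wishart matrix. Our lower bounds allow any distribution of $C$.

### 2.3 The estimator

The entry $(NCC^\top)_{ij}$ is approximately $N_{ij}$ plus interference of variance about $\tau$. The interference is a sum of many small terms, so it contributes little to the third cumulant. A corrected cube of this entry therefore estimates $\mathbb EN_{ij}^3$, with variance about $\tau^3$. Low rank lets us average over about $n/r$ rows.

The method has tuning parameters $(\lambda,\nu,\alpha)$. Put $X=Y/\sqrt\tau$.

**Step 1: remove outliers.** For each row, compute the Dantzig selector [8]
$$t_i\in\arg\min\{\|t\|_1:\|C(X_{i*}-C^\top t)\|_\infty\le\lambda\}.$$
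Let $t_i'$ retain its $s$ entries of largest magnitude, and set $\widetilde X_{i*}=X_{i*}-C^\top t_i'$.

**Step 2: isolate the noise.** Let $\Pi$ project onto the top $r$ left singular vectors of $\widetilde X$. Obtain $W$ from $\widetilde X$ by setting every singular value *larger* than $\nu$ to zero.

**Step 3: estimate the cumulants.** With $\widehat R=WC^\top$ and $\widehat v_i=\|W_{i*}\|_2^2/m$, set
$$T_{ij}=\begin{cases}\tau\big([\widehat R_{ij}]_\lambda^2-\|c_j\|_2^2\,\widehat v_i\big),&k=2,\\[2pt] \tau^{3/2}\big([\widehat R_{ij}]_\lambda^3-3\widehat v_i\widehat R_{ij}\big),&k=3.\end{cases} \tag{4}$$

**Step 4: invert the link.** Let $\Phi$ be the convex function with $\Phi'(x)=\varphi([x]_{\mathcal I})$ and $\Phi(0)=0$. Minimize the associated matching loss [2]:
$$\widehat\Theta\in\arg\min\Big\{\sum_{ij}\Phi(\Theta_{ij})-\langle T,\Theta\rangle:\ \Pi\Theta=\Theta,\ \|\Theta-[\Theta]_{\mathcal I}\|_{\mathsf F}\le\alpha\Big\}. \tag{5}$$
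Return $\widehat L=[\widehat\Theta]_{\mathcal I}$.

The method requires $n$ linear programs, one singular value decomposition, and one smooth convex program. Inverse polynomial accuracy in (5) suffices, so the running time is polynomial.

## 3 Theoretical results

We first give a guarantee for general informative noise. We then specialize it to missing data and state the lower bounds. Proofs are in the Supplementary Materials.

### 3.1 General result

**Theorem 1.** *Assume model (1), with Gaussian $C$ and $(k,q)$-informative noise. Choose*
$$\lambda=a_1\sqrt\ell,\qquad \nu=a_1\sqrt d,\qquad \alpha^2=a_2\,\tau(rd+sn\ell),$$
*where $a_1$, and then $a_2$, are sufficiently large constants. With probability $1-O(1/d)$, simultaneously for all admissible $S$,*
$$\frac{\|\widehat L-L\|_{\mathsf F}^2}{nd}\lessapprox\left(\Big(\frac dm\Big)^k\frac rn+\frac{sd}{m^2}\right)^{1/(q-1)}. \tag{6}$$

*Remark 1.* The loss is at most $4$, and the right side of (6) is at least $1/d$. The bound therefore also holds in expectation.

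*Remark 2.* Theorem 1 permits $\sigma=0$ in (3). It thus applies to the missing-data model of [9, Theorem 3], with a uniform observation rate $\rho\notin\{1/2,1\}$.

### 3.2 Results for compression with missing data

Under (1) and (3), define the minimax risk
$$\mathcal R=\inf_{\text{law of }C}\ \inf_{\widehat L}\ \sup_{L,S}\ \frac{\mathbb E\|\widehat L(Y,C)-L\|_{\mathsf F}^2}{nd}.$$
The supremum includes randomized rules for choosing $S$ from $(L,N,C)$. Write $\mathcal R_\pm$ for $\mathcal I=[-1,1]$, and $\mathcal R_+$ for $\mathcal I=[0,1]$.

**Theorem 2.** *Fix $\rho\in(0,1]$ and $\sigma>0$. There is a constant $c>0$ such that the following hold whenever $m\le cd/\ell$.*

*(a) If $\rho\notin\{1/2,1\}$, then*
$$\min\Big\{1,\frac dm\Big(\frac rn\Big)^{1/3}\Big\}\lesssim\mathcal R_\pm\lessapprox\frac dm\Big(\frac rn\Big)^{1/3}+\Big(\frac{sd}{m^2}\Big)^{1/3}.$$

*(b) If $\rho<1$, then*
$$\min\Big\{1,\frac dm\Big(\frac rn\Big)^{1/2}\Big\}\lesssim\mathcal R_+\lessapprox\frac dm\Big(\frac rn\Big)^{1/2}+\Big(\frac{sd}{m^2}\Big)^{1/2}.$$

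*(c) If $\rho\in\{1/2,1\}$, then $\mathcal R_\pm\gtrsim1$.*

*The upper bounds hold for every $m\le d$. The lower bounds hold even with $S=0$.*

*Remark 3.* Since $\mathcal R\le1$, part (a) determines the risk up to logarithms when $s\le\tau rd/n$. Part (b) does so when $s\le rd/n$.

### 3.3 Results for adversarial outliers

The term $sd/m^2$ reflects a second obstruction. Enough sparse edits can erase the information in the third cumulants.

**Theorem 3.** *In the setting of Theorem 2, there is a constant $c'$ such that $s\ge c'(m^2/d)\sqrt\ell$ implies $\mathcal R_\pm\gtrsim1$, even for $r=1$.*

**Corollary 1 (compression threshold).** *Fix $\sigma>0$ and $\rho\in(0,1)\setminus\{1/2\}$, and let $m^\star=d(r/n)^{1/3}+\sqrt{sd}$. There are constants $c,c'>0$ such that:*

- *If $m\ge m^\star\ell^{c'}$, the estimator of Section 2.3 has mean squared error $O(1/\ell)$.*
- *If $m\le c\,m^\star/\ell$, every compression scheme and estimator has worst-case mean squared error bounded away from zero.*

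*Proof.* The first claim follows from Theorem 1. For the second, $m^\star\le2d$ gives the restriction on $m$ in Theorem 2. If the first term of $m^\star$ is the larger, apply Theorem 2(a). Otherwise apply Theorem 3. ∎

## 4 Discussion

A shared compression matrix discards most directions of the mean, but signal-dependent noise retains information about them. For signed data with missing entries, Corollary 1 identifies how much compression this information can withstand. One consequence concerns privacy. When columns represent individuals and $C$ is known, even a polynomially large compression ratio need not prevent accurate reconstruction of most columns of $L$.

The results have limits. The lower bounds require $\sigma>0$. Theorem 3 uses outliers that depend on the noise and may occupy any position, so oblivious outliers may be less costly. For nonnegative data we have not matched the outlier threshold. For signed data we match that threshold, but not the exponent of the outlier term in the risk.

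---

# Supplementary Materials

## A Proofs of theorems

### A.1 Proof of Theorem 1

**Background** We use three standard results.

- *Hanson–Wright* [16]. If $x$ has independent, centered, $b^2$-subgaussian entries, then $|x^\top Ax-\mathbb Ex^\top Ax|\lesssim\sqrt u\|A\|_{\mathsf F}+u\|A\|$ with probability at least $1-2e^{-u}$.
- *Matrix Chernoff* [20]. For independent positive semidefinite $h\times h$ matrices $A_i$ of norm at most $a$, we have $\|\sum A_i\|\lesssim\|\sum\mathbb EA_i\|+a(u+\log h)$ with probability at least $1-e^{-u}$.
- *Covering* [7]. The $n\times d$ matrices of rank at most $r$ and unit Frobenius norm have an $\eta$-net of size at most $(9/\eta)^{r(n+d+1)}$.

Set
$$\varepsilon=\tau^k r/n+\tau^2s/d,\qquad p=rd+sn.$$
Then $\tau^2p\le\varepsilon nd$ and $\alpha^2\lessapprox\tau p$. Since the loss is at most $4$, we may assume that $d$ is large and $\varepsilon\le\ell^{-a_0}$, for a large constant $a_0$. The implied constants in the steps below do not depend on $a_0$. In particular,
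$$r+s\le\ell^{-a_0}m/\tau,\qquad m^2\ge d,\qquad\text{and, if }k=3,\quad m^3\ge d^2\ \text{ and }\ m\ge\tau^2. \tag{7}$$

Write $G=C/\sqrt\tau$, $K=CC^\top$, $P=LG$, $Z=NG$, $z_i=Z_{i*}$, and $R=ZC^\top$. Define
$$B_j=c_jc_j^\top-\frac{\|c_j\|_2^2}{m}\mathbf I_m,\qquad B(x)=\sum_jx_jB_j,\qquad Q_{ij}=z_i^\top B_jz_i.$$
Let $\mathbb E_N$ denote expectation given $C$, and put $\bar v_i=\mathbb E_N\|z_i\|_2^2/m$.

**Lemma 1 (compression matrix).** *With probability $1-O(1/d)$:*

1. *$\|G\|\le3$, $\|K-\mathbf I\|_\infty\lesssim\sqrt{\ell/m}$, and $\|PC^\top\|_\infty\lesssim\sqrt\ell$.*
2. *$\|C_J\|^2\lesssim1+|J|\ell/m$ for every $J\subseteq[d]$.*
3. *$\|C^\top x\|_2\ge\|x\|_2/4-9\sqrt{\ell/m}\,\|x\|_1$ for every $x$.*
4. *$\|x\|_2/2\le\|C^\top x\|_2\le2\|x\|_2$ on the row span of $L$.*
5. *$\|B(x)\|_{\mathsf F}\lessapprox\|x\|_2$ and $\|B(x)\|\lesssim\tau\|x\|_\infty$ for every $x$.*
6. *$|\mathbb E_NQ_{ij}-\tau^{-1}\mathbb EN_{ij}^2|\lessapprox d^{-1/2}$ for all $i,j$.*

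Fix such a $C$. Note that $\bar v_i\lesssim1$.

**Lemma 2 (noise).** *With probability $1-O(1/d)$, for all $i$ and all $I\subseteq[n]$,*
$$\|R\|_\infty\lesssim\sqrt\ell,\quad \|Z\|\lesssim\sqrt d,\quad \|Z_I\|^2\lesssim m+|I|\ell,\quad \big|\|z_i\|_2^2/m-\bar v_i\big|\lessapprox m^{-1/2}.$$

Choose $a_1$ so that $\lambda\ge2$, both $\|R\|_\infty$ and $\|PC^\top\|_\infty$ are at most $\lambda/2$, and $\|Z\|\le\nu/2$.

**Error of the first two steps** Put $\Delta=W-Z$ and $H=\Delta C^\top$, so that $\widehat R=R+H$. Call row $i$ *heavy* if $\|\Delta_{i*}\|_2^2>m/(\tau\ell^2)$, and *light* otherwise.

**Lemma 3 (preliminary estimates).** *On the preceding events, the following hold for every admissible $S$.*

1. *$\|L-\Pi L\|_{\mathsf F}\le\alpha$.*
2. *$\max_i\|\Delta_{i*}\|_2\lesssim\sqrt m$, and $\sum_{i\text{ heavy}}\|\Delta_{i*}\|_2^2\lessapprox rd+sn/\tau$.*
3. *$\Delta$ belongs to a set $\mathcal D$ that depends on neither $N$ nor $S$. Every member of $\mathcal D$ has squared Frobenius norm $\lessapprox p$, and $\mathcal D$ has a $d^{-10}$-net of log-cardinality $\lessapprox p$.*

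In particular, $\|H\|_{\mathsf F}^2\lessapprox\tau p$.

**The oracle statistic** Define $T^0_{ij}=Q_{ij}$ if $k=2$, and $T^0_{ij}=R_{ij}^3-3\bar v_iR_{ij}$ if $k=3$.

**Lemma 4 (cumulant estimation).** *With probability $1-O(1/d)$, we have $\|T^0-\tau^{-k/2}\varphi(L)\|\lessapprox\sqrt d$.*

**Test matrices** Let
$$\mathcal M=\{M\in\mathbb R^{n\times d}:\operatorname{rank}M\le r,\ \|M-[M]_2\|_{\mathsf F}\le2\alpha\}.$$
This set has a $d^{-10}$-net of log-cardinality $\lessapprox rd$. For $M\in\mathcal M$, write $M'=[M]_4$ and $M''=M-M'$. Since $(|x|-4)_+\le(|x|-2)_+^2$,
$$\|M''\|_{\mathsf F}\le2\alpha,\qquad\|M''\|_1\le4\alpha^2. \tag{8}$$
Call a matrix $F$ *negligible* if
$$\tau^{k/2}|\langle F,M\rangle|\lessapprox\sqrt{\varepsilon nd}\,\|M\|_{\mathsf F}+\varepsilon nd\qquad\text{for all }M\in\mathcal M. \tag{9}$$
Any $F$ with $\|F\|\lessapprox\sqrt d$ is negligible, because $|\langle F,M\rangle|\le\sqrt r\|F\|\|M\|_{\mathsf F}$. This covers the error in Lemma 4. We now show that $F=\tau^{-k/2}T-T^0$ is negligible.

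**Stability for $k=2$** Here
$$F_{ij}=[R_{ij}+H_{ij}]_\lambda^2-R_{ij}^2-\frac{\|c_j\|_2^2}{m}\big(2\langle z_i,\Delta_{i*}\rangle+\|\Delta_{i*}\|_2^2\big).$$
Clipping can occur only when $|H_{ij}|\ge\lambda/2$. Hence
$$|F_{ij}|\lessapprox|H_{ij}|+\frac{\|\Delta_{i*}\|_2}{\sqrt m},\qquad |F_{ij}-2z_i^\top B_j\Delta_{i*}|\lesssim H_{ij}^2+\frac{\|\Delta_{i*}\|_2^2}{m}.$$
The first bound and (8) give $|\langle F,M''\rangle|\lessapprox\tau p$. The second gives
$$\Big|\langle F,M'\rangle-2\sum_iz_i^\top B(M'_{i*})\Delta_{i*}\Big|\lessapprox\tau p.$$

For fixed $(M,\Delta)\in\mathcal M\times\mathcal D$, the last sum is linear in $N$. By Lemma 1(5), it is subgaussian with scale $\lessapprox\tau\sqrt p$. A union bound over the two nets bounds it by $\lessapprox\tau p$, with probability $1-O(1/d)$. On the event of Lemma 2, the sum is $d^4$-Lipschitz in $(M,\Delta)$, so the bound extends to all of $\mathcal M\times\mathcal D$. Thus $\tau|\langle F,M\rangle|\lessapprox\tau^2p\le\varepsilon nd$.

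**Stability for $k=3$** Put
$$\theta=\tau^{-1/2},\qquad H'=[H]_\theta,\qquad H''=H-H',\qquad p'=\tau rd+sn.$$
Note that $\tau^2p'=\varepsilon nd$.

We first bound the large entries of $H$. Let $J_i=\{j:|H_{ij}|>\theta\}$. For a light row, Lemma 1(2) gives
$$\sum_{j\in J_i}H_{ij}^2\lesssim\|\Delta_{i*}\|_2^2+\frac{|J_i|\theta^2}{\ell}\le\|\Delta_{i*}\|_2^2+\frac1\ell\sum_{j\in J_i}H_{ij}^2.$$
For large $d$, the last term can be absorbed on the left. For a heavy row, use $\|H_{i*}\|_2^2\lesssim\tau\|\Delta_{i*}\|_2^2$. Lemma 3 now gives $\sum_i\sum_{j\in J_i}H_{ij}^2\lessapprox p'$, and hence
$$\|H''\|_{\mathsf F}^2\lessapprox p',\qquad\|H''\|_1\lessapprox\sqrt\tau\,p'. \tag{10}$$
Any matrix obeying these two bounds is negligible. Indeed, by (8), its inner product with $M$ is $\lessapprox\sqrt\tau p'+\alpha\sqrt{p'}\lessapprox\sqrt\tau p'$ in absolute value.

Next, write $R_{ij}^2-\bar v_i=(Q_{ij}-\mathbb E_NQ_{ij})+\beta_{ij}$. By Lemmas 1 and 2 and (7),
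$$|\beta_{ij}|=\big|\mathbb E_NQ_{ij}+\|c_j\|_2^2\|z_i\|_2^2/m-\bar v_i\big|\lessapprox\tau^{-1}+m^{-1/2}\lesssim\tau^{-1}.$$
Expanding the cube gives $F=F^1+F^2+F^3+F^4$, where
$$\begin{aligned}
F^1_{ij}&=-3(\widehat v_i-\bar v_i)\widehat R_{ij},\\
F^2_{ij}&=[R_{ij}+H_{ij}]_\lambda^3-(R_{ij}+H'_{ij})^3-3\bar v_iH''_{ij},\\
F^3_{ij}&=3\beta_{ij}H'_{ij}+(H'_{ij})^3,\\
F^4_{ij}&=3(Q_{ij}-\mathbb E_NQ_{ij})H'_{ij}+3R_{ij}(H'_{ij})^2.
\end{aligned}$$

*The term $F^1$.* We have $|\widehat v_i-\bar v_i|\lessapprox(1+\|\Delta_{i*}\|_2)/\sqrt m$. On light rows this is $\lessapprox\tau^{-1/2}$. Since $\|\widehat R\|\le\nu\|C\|\lesssim\sqrt{\tau d}$, the light part of $F^1$ has spectral norm $\lessapprox\sqrt d$.

On heavy rows, $\|\Delta_{i*}\|_2\ge1$ and $\|\widehat R_{i*}\|_2\lesssim\sqrt d$. Therefore
$$\|F^1_{i*}\|_2\lessapprox\sqrt\tau\|\Delta_{i*}\|_2,\qquad \|F^1_{i*}\|_1\lessapprox\sqrt{d\tau}\|\Delta_{i*}\|_2\lessapprox\tau^{3/2}\|\Delta_{i*}\|_2^2.$$
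By Lemma 3(2), the heavy part obeys both bounds in (10). So $F^1$ is negligible.

*The term $F^2$.* Since $|R_{ij}+H'_{ij}|\le\lambda$, we have $|F^2_{ij}|\lessapprox|H''_{ij}|$. Apply (10).

*The term $F^3$.* We have $|F^3_{ij}|\lessapprox|H_{ij}|/\tau$, so $\tau^3\|F^3\|_{\mathsf F}^2\lessapprox\tau^2p\le\varepsilon nd$. Apply Cauchy–Schwarz.

*The term $F^4$.* Its entries are $\lessapprox\theta$ in magnitude, so (8) gives $|\langle F^4,M''\rangle|\lessapprox\sqrt\tau p$. For fixed $(M,\Delta)\in\mathcal M\times\mathcal D$, put $A_i=G\,B(M'_{i*}\circ H'_{i*})\,G^\top$. Then
$$\tfrac13\langle F^4,M'\rangle=\sum_i\big(N_{i*}^\top A_iN_{i*}-\mathbb E_NN_{i*}^\top A_iN_{i*}\big)+\big\langle N,(M'\circ H'\circ H')CG^\top\big\rangle.$$
By Lemma 1(5),
$$\sum_i\|A_i\|_{\mathsf F}^2\lessapprox\|H\|_{\mathsf F}^2\lessapprox\tau p,\qquad\max_i\|A_i\|\lesssim\tau\theta=\sqrt\tau.$$
The linear term is subgaussian with scale $\lesssim\sqrt\tau\,\theta\|H\|_{\mathsf F}\lessapprox\sqrt{\tau p}$. By Hanson–Wright, the whole expression is $\lessapprox\sqrt{u\tau p}+u\sqrt\tau$ in magnitude, with probability at least $1-4e^{-u}$.

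Take $u\lessapprox p$ large enough for a union bound over the nets, and extend by Lipschitz continuity as before. With probability $1-O(1/d)$, we get $|\langle F^4,M\rangle|\lessapprox\sqrt\tau p$ uniformly. Hence $F^4$ is negligible.

**Combining everything** We have shown that $\tau^{-k/2}(T-\varphi(L))$ is negligible. By Lemma 3(1), $\Pi L$ is feasible for (5). Let $M=\widehat\Theta-\Pi L$. It has rank at most $r$ and satisfies $\|M-(\widehat L-L)\|_{\mathsf F}\le2\alpha$, so $M\in\mathcal M$.

First-order optimality gives $\langle\varphi(\widehat L)-T,M\rangle\le0$. Monotonicity gives $(\varphi(\widehat L_{ij})-\varphi(L_{ij}))(\widehat\Theta_{ij}-\widehat L_{ij})\ge0$. Together with (2), these imply
$$\begin{aligned}
b^{-1}\sum_{ij}|\widehat L_{ij}-L_{ij}|^q&\le\langle\varphi(\widehat L)-\varphi(L),\widehat\Theta-L\rangle\\
&\le\langle T-\varphi(L),M\rangle+b\alpha\|\widehat L-L\|_{\mathsf F}.
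\end{aligned}$$
Put $\delta=\|\widehat L-L\|_{\mathsf F}/\sqrt{nd}$. Jensen's inequality, (9), and $\alpha^2\lessapprox\varepsilon nd$ yield
$$\delta^q\lessapprox\sqrt\varepsilon\,\delta+\varepsilon.$$
Since $q\ge2$ and $\varepsilon\le1$, it follows that $\delta^2\lessapprox\varepsilon^{1/(q-1)}$. All events used depend only on $(C,N)$, so the conclusion is simultaneous in $S$. ∎

### A.2 Proof of Theorem 2

The upper bounds follow from Theorem 1 and Section 2.1. For the lower bounds we use a standard moment comparison (see [24]), whose proof is included in Section B.

**Lemma 5 (moment matching).** *Let $V,V'$ be centered and bounded in magnitude by $t\le1$, with equal moments of every order below $k$. For an independent standard normal $g$, we have $\mathrm{KL}(V+g\,\|\,V'+g)\lesssim t^{2k}$.*

**The prior** Form $r$ disjoint blocks of $n_0=\lfloor n/r\rfloor$ rows. They cover at least half of the rows. In block $h$, set $L_{ij}=\delta e_{hj}$, and set the remaining rows to zero. The $e_{hj}$ are independent and uniform on $\{-1,1\}$ in the signed case ($k=3$), or on $\{0,1\}$ in the nonnegative case ($k=2$). Take $S=0$.

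This prior does not depend on $C$, so it suffices to bound its Bayes risk for each fixed $C$. Choose $U\in\mathbb R^{d\times m}$ with orthonormal columns whose span contains that of $C$. We may replace $C$ by $U$, since this loses no information.

The rows $u_j$ of $U$ satisfy $\sum_j\|u_j\|_2^2=m$. Thus $J=\{j:\|u_j\|_2^2\le2/\tau\}$ has at least $d/2$ elements. Reveal the bits in columns outside $J$, and condition on them throughout. Write $e$ for the remaining $r|J|$ bits.

**Information bound** Put $\sigma'=\sigma/\sqrt2$, and split the Gaussian noise into two independent parts. Then $Y=Y^1+Y^2$, where
$$Y^1=(L+\sigma'g^1)U,\qquad Y^2=(L\circ\xi+\sigma'g^2)U.$$
These are independent given $e$, so $I(e;Y)\le I(e;Y^1)+I(e;Y^2)$.

The row averages within blocks are sufficient for $Y^1$. Gaussian maximum entropy gives
$$I(e;Y^1)\le\frac{rm}{2}\log(1+n/\sigma'^2)\le\frac{r|J|}{20}, \tag{11}$$
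when the constant in $m\le cd/\ell$ is small enough.

For $Y^2$, independence of the bits bounds $I(e;Y^2)$ by the sum of the informations about each bit given all other bits. When considering $e_{hj}$, also reveal the masks outside column $j$. This can only increase the information. Each row of block $h$ then supplies an independent scalar observation
$$(\delta\|u_j\|_2/\sigma')\,e_{hj}\xi_{ij}+N(0,1).$$
The two possible laws of $e_{hj}\xi_{ij}$ are centered and share their moments below order $k$. Since $|\xi_{ij}|\le1/\rho$, Lemma 5 gives, for $\delta$ below a small constant,
$$I(e;Y^2)\lesssim r|J|\,n_0(\delta^2/\tau)^k. \tag{12}$$
Choose $\delta^2$ to be a small constant times $\min\{1,\tau(r/n)^{1/k}\}$. Then $I(e;Y)\le r|J|/10$.

**From information to risk** Since the bits are independent, their individual mutual informations with $Y$ average at most $1/10$. By Pinsker's and Jensen's inequalities, their optimal guessing errors average at least
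$$1/2-\sqrt{1/20}>0.27.$$
Rounding $\widehat L_{ij}$ gives a guess for the corresponding bit, and a wrong guess incurs squared error at least $\delta^2/4$. The Bayes risk is therefore $\gtrsim\delta^2$. This proves (a) and (b).

If $\rho\in\{1/2,1\}$, then $\xi_{ij}$ is symmetric. In the signed case $Y^2$ is then independent of $e$, and we may take $\delta=1$. This proves (c). ∎

### A.3 Proof of Theorem 3

The following lemma converts a bound on relative entropy into a bound on the number of edits. Let $A^t$ be the closed Euclidean $t$-neighborhood of $A$.

**Lemma 6 (sparse coupling).** *Let $U\in\mathbb R^{d\times m}$ have orthonormal columns. Suppose each of two laws $\mu,\mu'$ on $\mathbb R^m$ satisfies*
$$\mu(A)\big(1-\mu(A^t)\big)\le e^{-t^2/(8\sigma'^2)}\qquad\text{for all closed }A\text{ and }t>0. \tag{13}$$
*Let $\kappa=\mathrm{KL}(\mu\|\mu')$ and $u\ge1$. Then $y\sim\mu*N(0,\sigma'^2\mathbf I)$ and $y'\sim\mu'*N(0,\sigma'^2\mathbf I)$ can be coupled so that, with probability at least $1-2e^{-u}$,*
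$$y'-y=U^\top a\quad\text{for a vector }a\text{ with}\quad\|a\|_0\lesssim\sqrt{m(\kappa+u)}+u.$$

If $m^3<d^2$, then $\tau^3>d\ge n$, and Section A.2 with $r=1$ already gives constant risk. Assume that $m^3\ge d^2$.

Use the signed prior of Section A.2 with a single block, retaining $U$, $J$, and the conditioning on bits outside $J$. Now split the Gaussian noise into three parts, each of standard deviation $\sigma'=\sigma/\sqrt3$. Take $\delta=\min\{1,\rho\sigma'/2\}$.

Let $\mu_e$ be the law, given $e$, of
$$x_i=U^\top(L_{i*}\circ\xi_{i*}+\sigma'g^2_{i*}),$$
and let $\bar\mu=\mathbb E_e\mu_e$. The argument for (12), applied to one row, gives
$$\mathbb E_e\mathrm{KL}(\mu_e\|\bar\mu)=I(e;x_i)\lesssim d/\tau^3.$$
By Markov's inequality, $\mathrm{KL}(\mu_e\|\bar\mu)\lesssim d/\tau^3$ with probability at least $0.99$ over $e$.

Both $\mu_e$ and $\bar\mu$ are images under $U^\top$ of product measures. Each factor is the law of $V+\sigma'g$ for some $|V|\le\sigma'/2$. Its density $f$ satisfies
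$$-(\log f)''(y)=\sigma'^{-2}-\sigma'^{-4}\operatorname{Var}(V\mid V+\sigma'g=y)\ge\tfrac34\sigma'^{-2}.$$
A $\gamma$-strongly log-concave measure satisfies $\mu(A)(1-\mu(A^t))\le e^{-\gamma t^2/4}$ [10, Chapter 2]. This inequality passes to $1$-Lipschitz images. Hence both laws satisfy (13).

Apply Lemma 6 independently in each row, with $u=\log(200d)$ and $y_i=x_i+\sigma'U^\top g^3_{i*}$. Since $m^3\ge d^2$, the number of edits required is
$$\lesssim\sqrt{md/\tau^3}+\sqrt{m\ell}+\ell\lesssim(m^2/d)\sqrt\ell.$$
This is at most $s$ when $c'$ is large. The adversary samples the split of the Gaussian noise, and then $y_i'$, from their conditional laws. It sets $S_{i*}=a$ if $y_i'-y_i=U^\top a$ for an $s$-sparse $a$, and sets $S_{i*}=0$ otherwise.

Except with probability $0.02$, every observed row then equals
$$U^\top(L_{i*}+\sigma'g^1_{i*})+y_i'.$$
In the ideal experiment where this always holds, the $y_i'$ are independent of $(e,g^1)$. The information is therefore bounded as in (11), and the average guessing error exceeds $0.27$. In the actual experiment it exceeds $0.25$. The risk is thus $\gtrsim\delta^2\gtrsim1$. ∎

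## B Proofs of lemmas

### B.1 Proof of Lemma 1 (compression matrix)

The singular values of an $h\times h'$ standard Gaussian matrix, with $h\ge h'$, lie in $\sqrt h\pm(\sqrt{h'}+t)$ with probability at least $1-2e^{-t^2/2}$. This gives $\|G\|\le3$ and part 4. Taking $t^2$ to be a large multiple of $|J|\ell$ and summing over $J$ gives part 2.

The other bounds in part 1 are Lemmas 6 and 2 of the supplement to [9]. Part 3 is [15, Theorem 1].

For part 5, let $A$ be symmetric with traceless part $A_0$. Then
$$\mathbb E\langle B_j,A\rangle^2=\mathbb E(c_j^\top A_0c_j)^2\le2\|A\|_{\mathsf F}^2/m^2.$$
On the event in part 1, $\|B_j\|_{\mathsf F}\le\|c_j\|_2^2\le2$. Apply matrix Chernoff to the matrices $\operatorname{vec}(B_j)\operatorname{vec}(B_j)^\top\mathbb 1\{\|c_j\|_2^2\le2\}$. Their sum has norm $\lesssim d/m^2+\ell\lesssim\ell$, which proves the Frobenius bound. The spectral bound follows from $\|B(x)\|\le(\|C\|^2+2\tau)\|x\|_\infty$.

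For part 6, put $v_{ih}=\mathbb EN_{ih}^2\lesssim1$. Then
$$\mathbb E_NQ_{ij}=\tau^{-1}\sum_hv_{ih}\,c_h^\top B_jc_h.$$
The summand with $h=j$ equals $v_{ij}\|c_j\|_2^4(1-1/m)$, which differs from $v_{ij}$ by $\lessapprox m^{-1/2}$. Given $c_j$, the remaining sum is a centered Gaussian quadratic form, because $\operatorname{tr}B_j=0$. Hanson–Wright and a union bound make it $\lessapprox\sqrt d/m$ in magnitude for all $i,j$. Dividing by $\tau$ proves the claim. ∎

### B.2 Proof of Lemma 2 (noise)

Each $R_{ij}=\langle N_{i*},Gc_j\rangle$ is subgaussian with bounded scale. So is $x^\top N_IGy$ for fixed unit vectors $x,y$. A union bound proves the first claim.

Taking $1/4$-nets of the two spheres gives $\|Z_I\|^2\lesssim m+|I|+u$ with probability at least $1-2e^{-u}$. Use $u=d$ and $I=[n]$ for the second claim. For the third, use $u=3|I|\ell$ and sum over nonempty $I$.

The last claim is Hanson–Wright, with $\|GG^\top\|\lesssim1$ and $\|GG^\top\|_{\mathsf F}\lesssim\sqrt m$. ∎

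### B.3 Proof of Lemma 3 (preliminary estimates)

**Outlier removal** The vector $t_i^\star=S_{i*}/\sqrt\tau$ is feasible in Step 1. Thus $x=t_i-t_i^\star$ satisfies
$$\|x\|_1\le2\sqrt s\|x\|_2,\qquad\|C^\top x\|_2^2\le2\lambda\|x\|_1.$$
Lemma 1(3) and (7) give $\|x\|_2^2\lesssim s\ell$. Truncation at most doubles the norm of this error. By Lemma 1(2),
$$\widetilde X=P+Z+A,\qquad A=\Gamma C,\qquad\|\Gamma_{i*}\|_0\le2s,\qquad\|\Gamma_{i*}\|_2^2+\|A_{i*}\|_2^2\lesssim s\ell.$$

**Part 1** Since $\Pi\widetilde X$ is a best rank-$r$ approximation of $\widetilde X$,
$$\|\Pi\widetilde X-P\|_{\mathsf F}^2\le2\langle Z+A,\Pi\widetilde X-P\rangle.$$
Consequently,
$$\|(\mathbf I-\Pi)P\|_{\mathsf F}\le\|\Pi\widetilde X-P\|_{\mathsf F}\le2\sqrt{2r}\|Z\|+2\|A\|_{\mathsf F}\lesssim\sqrt{rd+sn\ell}.$$
The rows of $(\mathbf I-\Pi)L$ lie in the row span of $L$. Lemma 1(4) therefore gives $\|(\mathbf I-\Pi)L\|_{\mathsf F}\le2\sqrt\tau\|(\mathbf I-\Pi)P\|_{\mathsf F}\le\alpha$, for large $a_2$.

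**Part 2** Let $\Pi'$ project onto the right singular vectors removed in Step 2, and let $r'$ be its rank. By Weyl's inequality, the $(r+j)$th singular value of $\widetilde X$ is at most $\nu/2$ plus the $j$th singular value of $A$. Hence
$$r'\le r+4\|A\|_{\mathsf F}^2/\nu^2\lessapprox p/d.$$
We have $\|\Delta\|\le\|W\|+\|Z\|\le2\nu$ and
$$\Delta=P(\mathbf I-\Pi')+A(\mathbf I-\Pi')-Z\Pi'. \tag{14}$$
All rows of $P$, $A$ and $Z$ have norm $\lesssim\sqrt m$, so the same holds for $\Delta$.

The first term of (14) has rank at most $r$. For any $I\subseteq[n]$, separate the top $r$ singular values of $\Delta_I$ from the rest to get
$$\begin{aligned}
\|\Delta_I\|_{\mathsf F}^2&\le r\|\Delta\|^2+2\|A_I\|_{\mathsf F}^2+2r'\|Z_I\|^2\\
&\lessapprox rd+sn/\tau+|I|(r+s).
\end{aligned} \tag{15}$$
When $I$ is the set of heavy rows, the left side is at least $|I|m/(\tau\ell^2)$. By (7), the last term is absorbed on the left if $a_0$ is large enough.

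**Part 3** Taking $I=[n]$ in (15) gives $\|\Delta\|_{\mathsf F}^2\lessapprox p$. By (14), $\Delta=\Gamma C+\Lambda$ with $\operatorname{rank}\Lambda\le r+r'$.

For a suitable deterministic $\bar p\lessapprox p$, let $\mathcal D$ consist of all $\Gamma C+\Lambda$ such that $\Gamma$ has $2s$-sparse rows, $\operatorname{rank}\Lambda\le\bar p/d$, and both $\|\Gamma\|_{\mathsf F}^2$ and $\|\Lambda\|_{\mathsf F}^2$ are at most $\bar p$. Then $\Delta\in\mathcal D$, and Lemma 1(2) gives the norm bound for its members.

Enumerating supports and gridding values covers the sparse part with log-cardinality $\lessapprox sn$. The low-rank covering bound contributes $\lessapprox(\bar p/d)(n+m)\lessapprox p$. ∎

### B.4 Proof of Lemma 4 (cumulant estimation)

**Bias** For $k=2$, Lemma 1(6) bounds each entry of the bias by $\lessapprox d^{-1/2}$. For $k=3$, independence gives
$$\mathbb E_NT^0_{ij}=\tau^{-3/2}\sum_h\varphi(L_{ih})K_{hj}^3.$$
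By Lemma 1(1), this differs from $\tau^{-3/2}\varphi(L_{ij})$ by $\lessapprox\tau^{-3/2}(m^{-1/2}+dm^{-3/2})\lesssim d^{-1/2}$. In both cases the bias has Frobenius norm $\lessapprox\sqrt n$.

**Row covariances** Fix $i$ and a unit vector $x$. We claim that, given $C$, the variance of $\langle x,T^0_{i*}\rangle$ is $\lessapprox1$. For $k=2$, it is $\lesssim\|GB(x)G^\top\|_{\mathsf F}^2\lessapprox1$.

For $k=3$, write $\zeta=N_{i*}$, $v_a=\mathbb E\zeta_a^2$, and $\mathcal T=\sum_jx_j(Gc_j)^{\otimes3}$. Direct expansion gives
$$\begin{aligned}
\langle x,T^0_{i*}\rangle={}&\sum_{a,f,h\text{ distinct}}\mathcal T_{afh}\zeta_a\zeta_f\zeta_h+3\sum_{a\ne h}\mathcal T_{aah}(\zeta_a^2-v_a)\zeta_h\\
&+\sum_a\mathcal T_{aaa}(\zeta_a^3-3v_a\zeta_a)+\langle w,\zeta\rangle,
\end{aligned}$$
where $w=3\sum_jx_j(\mathbb E_NR_{ij}^2-\bar v_i)Gc_j$.

Within each of the three sums, terms with different index sets are uncorrelated. Each sum therefore has variance at most a constant times
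$$\|\mathcal T\|_{\mathsf F}^2\le\|G\|^6\sum_{j,h}x_jx_hK_{jh}^3\lesssim\max_j\sum_h|K_{jh}|^3\lessapprox1+dm^{-3/2}\le2.$$
Also, $\mathbb E_NR_{ij}^2-\bar v_i=\mathbb E_NQ_{ij}+(\|c_j\|_2^2-1)\bar v_i$ has magnitude $\lessapprox1/\tau$. Thus $\|w\|_2\lessapprox\|C\|/\tau\lesssim1$. This proves the claim.

**Concentration** The rows $f_i$ of $T^0-\mathbb E_NT^0$ are independent, with covariance norm $\lessapprox1$. On the event of Lemma 2, all satisfy $\|f_i\|_2^2\le\bar d$ for a deterministic $\bar d\lessapprox d$. Matrix Chernoff, applied to $f_if_i^\top\mathbb 1\{\|f_i\|_2^2\le\bar d\}$, gives $\|T^0-\mathbb E_NT^0\|^2\lessapprox n+d\le2d$. ∎

### B.5 Proof of Lemma 5 (moment matching)

Relative to the standard normal law, $V+g$ has density
$$\mathbb Ee^{xV-V^2/2}=\sum_{j\ge0}\mathbb EV^j\,\mathrm{He}_j(x)/j!,$$
where $\mathrm{He}_j$ are the Hermite polynomials. By Jensen's inequality, the corresponding density for $V'$ is at least $e^{-1/2}$. Orthogonality gives
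$$\mathrm{KL}\le\chi^2\le e^{1/2}\sum_{j\ge k}\frac{(\mathbb EV^j-\mathbb EV'^j)^2}{j!}\lesssim t^{2k}.\qquad∎$$

### B.6 Proof of Lemma 6 (sparse coupling)

We first couple $\mu$ and $\mu'$ at small Euclidean distance, using a blowing-up argument in the spirit of [13]. We then use the added Gaussian noise to make the difference sparse.

**A Euclidean coupling** Let $A$ be closed with $\mu(A)\ge e^{-u}$. By (13), $\mu(A^{t_0})\ge1/2$ for some $t_0\lesssim\sigma'\sqrt u$. Data processing for relative entropy gives $\mu'(A^{t_0})\ge e^{-2\kappa}/4$. Applying (13) to $\mu'$ now gives
$$\mu'(A^t)\ge1-e^{-u},\qquad t\lesssim\sigma'\sqrt{\kappa+u},$$
with $t$ independent of $A$.

It follows that $\mu(A)\le\mu'(A^t)+e^{-u}$ for every closed $A$. By Strassen's theorem [18], this condition yields a coupling $x\sim\mu$, $x'\sim\mu'$ with $\mathbb P\{\|x-x'\|_2>t\}\le e^{-u}$.

**A sparse coupling** The rows of $U$ satisfy $\sum_ju_ju_j^\top=\mathbf I_m$. By the sparsification theorem of [5], there are weights $w_j$, at most $4m$ of them nonzero, such that
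$$\mathbf I_m/9\preceq\Sigma:=\sum_jw_j^2u_ju_j^\top\preceq\mathbf I_m.$$
Set $h_j=w_ju_j^\top\Sigma^{-1}(x-x')/\sigma'$. Then
$$x-x'=\sigma'\sum_jw_jh_ju_j,\qquad\|h\|_1\le2\sqrt m\|h\|_2\le6\sqrt m\,\|x-x'\|_2/\sigma'.$$

The total variation distance between $N(h_j,1)$ and $N(0,1)$ is at most $|h_j|$. Given $(x,x')$, we can therefore draw pairs of standard normals $(\gamma_j,\gamma_j')$, independently over $j$, with
$$\mathbb P\{\gamma_j'\ne\gamma_j+h_j\mid x,x'\}\le|h_j|.$$
Draw $g_0\sim N(0,\mathbf I-\Sigma)$ independently, and put
$$y=x+\sigma'\Big(g_0+\sum_jw_j\gamma_ju_j\Big),\qquad y'=x'+\sigma'\Big(g_0+\sum_jw_j\gamma_j'u_j\Big).$$
These vectors have the required laws. Moreover, $y'-y=U^\top a$ with $a_j=\sigma'w_j(\gamma_j'-\gamma_j-h_j)$.

Given $(x,x')$, the count $\|a\|_0$ is a sum of independent indicators with total mean at most $\|h\|_1$. By Chernoff's inequality, it is $\lesssim\|h\|_1+u$ with probability at least $1-e^{-u}$. On the event $\|x-x'\|_2\le t$, this is $\lesssim\sqrt{m(\kappa+u)}+u$. ∎
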